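# Additive Conditional Parameter Spaces Beyond Trees in Bayesian Optimization: A Covering Law for Simple Regret and a Two-Batch Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a conditional parameter space, categorical variables select a branch, and the branch determines which continuous variables are active. Ma and Blaschko modeled such objectives as sums of components when the branches form a tree. We allow arbitrary overlaps between branches and general continuous component kernels. We determine the minimax simple regret up to a factor polylogarithmic in the budget, the numbers of branches and components, and the covering numbers of the component domains. We assume unit Gaussian noise and a total kernel bounded by one. The lower bound needs kernels that are not nearly constant. The upper bound needs either kernels that vanish at a default point, or an accuracy finer than the amplitude of each component. The rate is the value of a covering program in which an evaluation involving *one* member of a jointly active set counts as an evaluation of *all* its members. Two batches of evaluations attain this rate. On trees one batch suffices, but on other spaces it can be polynomially worse.

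## 1 Introduction

Many expensive black-box functions have parameters that matter only under certain settings of other parameters. A pruning threshold, for example, is irrelevant unless pruning is switched on. *Bayesian optimization* (BO) on such a space aims to solve

$$\max_{p,\,x}\ f(p,x),$$

where the *branch* $p$ collects the categorical choices and $x$ collects the variables that they activate.

Ma and Blaschko [1] describe this conditional structure in general and then specialize to trees. They assume that $f$ is a sum of low-dimensional components along a root-to-leaf path. Their Add-Tree covariance function lets an observation on one branch inform the others through common components. This raises a basic question: how many evaluations does such sharing save?

We answer this for arbitrary patterns of sharing. Let $r_v(t)$ be the usual information-gain rate for optimizing component $v$ alone with $t$ evaluations. Given an allocation $n$ of $T$ evaluations to branches, let $n(A)$ be the budget of the branches that activate at least one component of $A$. Under the assumptions in the abstract, the minimax simple regret is, up to polylogarithmic factors,

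$$\Psi(T)=\min_{n}\ \max_{A\text{ jointly active}}\ \sum_{v\in A}r_v\big(n(A)\big).$$

One would expect $n(\{v\})$ in place of $n(A)$, since a component can be learned only when it is active. That expression turns out to be the rate of non-adaptive designs. The two rates agree up to a logarithm on trees, but differ polynomially in general.

The difference comes from a second use of sharing. Evaluating one branch examines a few components of many other branches, and these samples suffice to estimate the optimal values of those branches. We give a space with $m$ branches, any two of which share just one component, that is as easy to optimize as a single branch, up to logarithms.

Section 2 formulates the problem and Section 3 defines the rate. Section 4 presents the algorithm and the bounds. Section 5 works out examples and Section 6 concludes. Proofs and implementation details are in the appendices.

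### 1.1 Related Work

#### 1.1.1 Bayesian Optimization

Srinivas et al. [2] related regret to the maximum information gain $\gamma_T$. Vakili et al. [3] obtained simple regret $\tilde O(\sqrt{\gamma_T/T})$ by maximum-variance sampling. That design is non-adaptive, so our one-batch lower bound applies to it. C. Ma and Scarlett [4] proved an $\tilde\Omega(\sqrt{T\gamma_T})$ lower bound on cumulative regret for a ball in a general reproducing kernel Hilbert space (RKHS). We use their hard functions as building blocks. These results do not determine how the regret depends on the arrangement of many separately bounded components.

The closest work on adaptivity concerns linear bandits. Maiti, Xu and Jamieson [5] characterized fixed designs by a Gaussian width and found the adaptive rate for several action sets. They also showed a polynomial gain from adaptivity on a union of orthogonal Euclidean balls, where the optimal value of each ball is cheap to estimate. Meisami [6] showed that on a hypercube, estimating the value is almost as hard as optimizing. His proof matches moments and changes one coordinate at a time, and our lower bound has a step of the same form. With linear components our space is a union of hypercubes, and the gain comes from their overlaps.

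#### 1.1.2 Conditional Parameter Spaces

SMAC [7], TPE [8] and the method of Jenatton et al. [9] exploit conditional structure in practice. Additive models without conditions were studied in [10]. The paper [1] gives upper bounds on cumulative regret for trees with squared exponential or Matérn components, and no lower bounds. We know of no earlier minimax characterization for general overlapping branches.

## 2 Problem Formulation

**Definition 1 (Conditional parameter space).** A conditional parameter space consists of a set $V$ of $N$ components, a set of $L$ branches, and an active set $S_p\subseteq V$ for each branch $p$. Every component $v$ is active in some branch and has a compact metric domain $\mathcal X_v$. A nonempty set $A\subseteq V$ is *jointly active* if it lies in some $S_p$.

Component $v$ has a continuous positive semi-definite kernel $k_v$, with feature map $\phi_v(x)=k_v(x,\cdot)$ and amplitude $B_v=\max_x\|\phi_v(x)\|>0$.

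**Definition 2 (Additive conditional function).** An additive conditional function has the form

$$f(p,x)=\sum_{v\in S_p}f_v(x_v),\qquad \|f_v\|_{k_v}\le1 .$$

The associated covariance between $(p,x)$ and $(p',x')$ is $\sum_{v\in S_p\cap S_{p'}}k_v(x_v,x'_v)$. When the active sets are the root-to-leaf paths of a tree, this is the Add-Tree covariance function.

**Example 3 (Pair space).** One categorical variable takes values $p\in\{1,\dots,m\}$, where $m\ge2$. Each pair $\{i,j\}$ has a component that is active exactly when $p\in\{i,j\}$.

An evaluation returns $f(p,x)$ plus independent $\mathcal N(0,1)$ noise. An algorithm knows the space and the kernels. It makes at most $T$ evaluations and outputs $(\hat p,\hat x)$. The minimax simple regret is

$$\mathcal E(T)=\inf_{\text{algorithms}}\ \sup_f\ \mathbb E\big[\max f-f(\hat p,\hat x)\big].$$

We write $\mathcal E_1(T)$ for the same quantity over *one-batch* algorithms. These may be randomized, but choose all evaluations before seeing any outcome.

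Throughout, we assume that the covariance is bounded by one:

$$\sum_{v\in S_p}B_v^2\le1\quad\text{for every }p. \tag{1}$$

Each component has a default point $x_v^0$, and is *anchored* if $k_v(x_v^0,x_v^0)=0$. Fix nets $Y_v\subseteq\mathcal X_v$ of size at most $K$ such that every $\phi_v(x)$ is within $B_v/\sqrt T$ of $\phi_v(Y_v)$. Put

$$\Lambda=2+\log(NLTK).$$

For a fixed squared exponential or Matérn kernel on $[0,1]^d$, one can take $\log K=O(d\log T)$. The letters $C,C_1$ denote absolute constants, and $c_\kappa,C_\kappa$ denote positive constants depending only on $\kappa$.

## 3 The Covering Rate

**Definition 4 (Component rate).** For real $t>0$, let

$$\gamma_v(t)=\max_\pi\ \log\det(I+t\Sigma_\pi),\qquad r_v(t)=\sqrt{\gamma_v(t)/t}.$$

Here $\pi$ ranges over distributions on $\mathcal X_v$, and $\Sigma_\pi=\mathbb E_{x\sim\pi}[\phi_v(x)\otimes\phi_v(x)]$. Set $r_v(0)=B_v$ and $w_t(A)=\sum_{v\in A}r_v(t)$.

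Thus $\gamma_v$ is the maximum information gain over fractional designs, without the customary factor $1/2$. It is nondecreasing, $\gamma_v(t)/t$ is nonincreasing, and $\log(1+tB_v^2)\le\gamma_v(t)\le tB_v^2$. Hence, for $s>0$ and $t\ge0$,

$$r_v(s)\le r_v(t)\max\{1,\sqrt{t/s}\},\qquad r_v(t)\ge\tfrac45\min\{B_v,t^{-1/2}\}. \tag{2}$$

An *allocation* of $T$ is a nonnegative real vector $(n_p)$ with sum $T$. For any vector $n$ indexed by branches, write

$$n(A)=\sum_{p:\ S_p\cap A\ne\varnothing}n_p .$$

**Definition 5 (Covering rate and learning rate).** With minima over allocations of $T$, these are respectively

$$\Psi(T)=\min_n\max_{A\text{ jointly active}}w_{n(A)}(A),\qquad \Phi(T)=\min_n\max_p\sum_{v\in S_p}r_v\big(n(\{v\})\big).$$

Clearly $\Psi\le\Phi$. From (2), for $0<T'\le T$ and every $p$,

$$\Psi(T')\le\sqrt{T/T'}\,\Psi(T),\qquad w_T(S_p)\le\Psi(T),\qquad w_0(S_p)\le\tfrac54\sqrt T\,\Psi(T). \tag{3}$$

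On a tree, every branch that meets a jointly active set contains its highest vertex. This makes the two rates nearly equal.

**Proposition 6.** If the active sets are the root-to-leaf paths of a tree, then $\Phi(T)\le3\Lambda\Psi(T)$.

## 4 BO for Additive Conditional Functions

Put $g_v=f_v-f_v(x_v^0)$ and $G_v=\max_{Y_v}g_v$. By (3),

$$0\le\max_xf(p,x)-f(p,x^0)-\sum_{v\in S_p}G_v\le\tfrac54\Psi(T). \tag{4}$$

Our algorithm estimates the sum $\sum_{v\in S_p}G_v$ for every branch, although most of its terms may be known only roughly.

### 4.1 Inference from Paired Evaluations

We first need an estimate of $g_v$ whose distribution is essentially the same on every branch.

Let $\psi_v(x)=\phi_v(x)-\phi_v(x_v^0)$. Starting from $H_0=I$, choose test points

$$x_{v,i}\in\arg\max_{x\in Y_v}\|\psi_v(x)\|_{H_{i-1}^{-1}},\qquad H_i=H_{i-1}+\psi_v(x_{v,i})\otimes\psi_v(x_{v,i}).$$

A *paired evaluation* of a branch uses independent uniform signs $\sigma_v$, as in simultaneous perturbation [11]. If $\sigma_v=1$, component $v$ takes its next test point in the first evaluation and its default in the second. If $\sigma_v=-1$, the order is reversed.

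Let $y,y'$ be the two outcomes and put $Z=12\sqrt\Lambda$. Draw a coin $\zeta\in\{-Z,Z\}$ whose conditional mean is $y-y'$ clipped to $[-Z,Z]$. Component $v$ records $z_{v,i}=\sigma_v\zeta$. After $t$ records it computes

$$\hat g_v(x)=\Big\langle\psi_v(x),\,H_t^{-1}\sum_{i\le t}z_{v,i}\psi_v(x_{v,i})\Big\rangle,\qquad \hat G_v=\max_{Y_v}\hat g_v .$$

A *probe of length $t$* consists of $t$ paired evaluations of one branch, with all test sequences restarted.

**Lemma 7.** Suppose $v$ takes part in $t\le T$ paired evaluations on branches fixed in advance. The law of $\hat g_v$ is within total variation $e^{-11\Lambda}$ of an *ideal law* that does not depend on those branches. Under the ideal law,

$$\max_{Y_v}|\hat g_v-g_v|\le C_1\Lambda\,r_v(t)$$

with probability at least $1-e^{-11\Lambda}$, where $C_1\ge1$.

### 4.2 Screening the Branches

Suppose we probe $b$ branches drawn from a distribution $q$. The next lemma gives importance weights for estimating a sum over another branch from the components that these probes reach. Its proof uses a minimum-norm assignment, as in Fujishige's theory of polymatroid bases [12].

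**Lemma 8.** Let $b\ge1$ and $\varepsilon>0$. Suppose positive weights $(w_v)_{v\in S}$ satisfy

$$w(A):=\sum_{v\in A}w_v\le\varepsilon\max\{1,\sqrt{b\,q(A)}\}\quad\text{for all }A\subseteq S.$$

Then there are $S'\subseteq S$ and numbers $\alpha_{v,p}\ge0$ for $v\in S'$, zero unless $v\in S_p$, such that:

1. $w(S\setminus S')\le\varepsilon$;
2. $\sum_pq_p\alpha_{v,p}=1$ for every $v\in S'$;
3. the loads $\lambda_p=\sum_{v\in S'}\alpha_{v,p}w_v$ satisfy $\lambda_p\le b\varepsilon$ and $\sum_pq_p\lambda_p^2\le b\varepsilon^2(1+\log b)$.

We combine these weights with multilevel Monte Carlo [13]. Many short probes give a rough estimate, and a few long probes correct its bias.

**Algorithm 1 (Two-batch screening, for $T\ge12\Lambda$).**

1. Let $T_0$ be the largest power of two not exceeding $T/(12\Lambda)$. Let $n$ attain $\varepsilon=\Psi(T_0)$, and put $q=n/T_0$.
2. *First batch.* Use at most $T/2$ evaluations to obtain estimates $\hat c(p)$ of $f(p,x^0)$, as in Lemma 13. For each $t=1,2,4,\dots,T_0$, draw $b=T_0/t$ independent branches $p_1,\dots,p_b$ from $q$. On $p_i$, run independent probes of lengths $t$ and $t/2$, giving $\hat G_{v,i}$ and $\hat G'_{v,i}$. For $t=1$, set $\hat G'_{v,i}=0$.
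3. For each $p$ and $t$, apply Lemma 8 with $S=S_p$ and weights $r_v(t)$, and compute
$$U_t(p)=\frac1b\sum_{i=1}^b\ \sum_{v\in S'\cap S_{p_i}}\alpha_{v,p_i}\big(\hat G_{v,i}-\hat G'_{v,i}\big).$$
Choose $\hat p$ to maximize $\hat c(p)+\sum_tU_t(p)$.
4. *Second batch.* Run a probe of length $T_0$ on $\hat p$. Output $\hat p$ and $\hat x_v\in\arg\max_{Y_v}\hat g_v$.

The hypothesis of Lemma 8 holds in step 3 by (2), because $n(A)/t=b\,q(A)$. The probes use at most $3T_0(1+\log_2T_0)+2T_0\le T/2$ evaluations. If $T<12\Lambda$, the algorithm outputs an arbitrary point.

### 4.3 Theoretical Results

#### 4.3.1 Upper Bound

The default values $f(p,x^0)$ must also be estimated. This costs no more than the covering rate, up to logarithms, under the following condition.

> **(R)** Either every component is anchored, or $\Psi(T)\le\min_vB_v/(6\sqrt\Lambda)$.

**Theorem 9.** Assume (1) and (R). For every conditional parameter space and every additive conditional function, Algorithm 1 has expected simple regret at most $C\Lambda^{7/2}\Psi(T)$.

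#### 4.3.2 Lower Bound

A constant component needs no optimization, so the lower bound requires some variation.

> **(V)** For some $\kappa\in(0,1/2]$, every component has points $x,x'$ with $\|\phi_v(x)-\phi_v(x')\|\ge\kappa B_v$.

Anchored components satisfy (V) with $\kappa=1/2$.

**Theorem 10.** Assume (1) and (V). For every conditional parameter space and every $T\ge1$,

$$\mathcal E(T)\ge c_\kappa\Lambda^{-7}\Psi(T).$$

This holds even with $K=1$ in the definition of $\Lambda$.

The proof has three steps. First, duality produces many disjoint jointly active sets, only a few of which meet any one branch. Second, we construct a valuable prior and a nearly worthless prior on each set, which no adaptive algorithm can distinguish without visiting that set often. Third, we plant the valuable prior on one set.

Together, under (1), (R) and (V),

$$c_\kappa\Lambda^{-7}\,\Psi(T)\ \le\ \mathcal E(T)\ \le\ C\Lambda^{7/2}\,\Psi(T).$$

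For anchored kernels satisfying (1), this holds at every budget with absolute constants. The learning rate plays the same role for a single batch.

**Proposition 11.** Assume (1). Under (V), $\mathcal E_1(T)\ge c_\kappa\Lambda^{-1/2}\Phi(T)$. Under (R), $\mathcal E_1(T)\le C\Lambda^{3/2}\Phi(T)$.

### 4.4 Practical Considerations

On finite domains, Algorithm 1 can be implemented in time polynomial in $N$, $L$, $T$ and the domain sizes, at a constant-factor loss (Appendix B).

Other norm bounds can be absorbed into the kernels, and other noise levels can be handled by rescaling. If (1) holds but the noise has standard deviation $\sigma<1$, the minimax regret lies between $\sigma\mathcal E(T)$ and $\mathcal E(T)$. The first bound follows by shrinking the functions and the second by adding noise. Our bounds then match up to a further factor $1/\sigma$.

We have not optimized the powers of $\Lambda$. Since $\Lambda$ contains $\log L$, the bounds do not settle the rate when the number of branches is exponential in $N$.

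## 5 Examples

**Proposition 12.** Give all components of the pair space the same kernel, with component rate $r$. Then

$$\Psi(T)=(m-1)\,r(T),\qquad \tfrac12(m-1)\,r(6T/m)\le\Phi(T)\le(m-1)\,r(2T/m).$$

The value $(m-1)r(T)$ is also the covering rate of one branch on its own. Thus, under (1), (R) and (V), not knowing the best branch costs only logarithmic factors.

Suppose instead that we turn the space into a tree by giving each branch private copies of its components. The covering rate becomes $(m-1)r(T/m)$. This only doubles the number of components, but multiplies the budget needed for a given rate by $m$.

**Linear components.** Take $k_v(x,x')=xx'/(m-1)$ on $[-1,1]$, anchored at zero. Then $r(t)^2=\log(1+t/(m-1))/t$. For $T\ge m^2$,

$$\mathcal E(T)=\tilde\Theta\big(m/\sqrt T\big),\qquad \mathcal E_1(T)=\tilde\Theta\big(m^{3/2}/\sqrt T\big).$$

**Matérn components.** Take a fixed unit-variance Matérn-$\nu$ kernel on $[0,1]^d$, divided by $m-1$. The unscaled kernel has information gain $\Theta(t^{d/(2\nu+d)})$ [14]. Fractional designs change this by at most a constant factor (Appendix B). Put $\beta=\nu/(2\nu+d)$. Once $T$ exceeds a polynomial in $m$, condition (R) holds and

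$$\mathcal E(T)=\tilde\Theta\big(\sqrt m\,(m/T)^\beta\big),\qquad \mathcal E_1(T)=\tilde\Theta\big(\sqrt m\,(m^2/T)^\beta\big).$$

## 6 Conclusion

Under (1), (R) and (V), one covering program determines the minimax simple regret of every additive conditional parameter space up to powers of $\Lambda$, and two batches attain it. On trees, learning the components in one batch is already near-optimal. With more general overlaps, shared components also serve as samples of other branches, which can save a polynomial factor. We have not addressed cumulative regret, where probing a poor branch has a cost.

## Appendix A: Proofs of Theoretical Results

### A.1 The Upper Bound

**Proof of Lemma 7.** The case $t=0$ follows from $|g_v|\le2B_v$, so let $t\ge1$.

In a paired evaluation, $y-y'$ is the sum of the terms $\sigma_vg_v$ at the current test points, plus $\mathcal N(0,2)$ noise. Hence $\mathbb E[\sigma_v(y-y')]=g_v(x_{v,i})$. By (1), $y-y'$ is sub-Gaussian with variance proxy $6$. Clipping therefore changes this mean by at most

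$$\int_Z^\infty2e^{-z^2/12}\,dz\le e^{-12\Lambda}.$$

Define the ideal law by using independent coins in $\{-Z,Z\}$ with means exactly $g_v(x_{v,i})$. The actual records are independent across $i$, and the law of a coin is determined by its mean. The total variation distance is thus at most $te^{-12\Lambda}\le e^{-11\Lambda}$.

Let $s_i=\max_{Y_v}\|\psi_v\|_{H_i^{-1}}$. These numbers are nonincreasing and at most $2$. Moreover, $H_t\preceq I+4t\Sigma_\pi$, where $\pi$ is the equal mixture of the empirical design and the point mass at $x_v^0$. Therefore

$$\tfrac25\,t\,s_t^2\le\sum_{i<t}\log(1+s_i^2)=\log\det H_t\le4\gamma_v(t),$$

so $s_t\le\sqrt{10}\,r_v(t)$.

Under the ideal law, the bias of $\hat g_v(x)$ is $-\langle\psi_v(x),H_t^{-1}f_v\rangle$, which has magnitude at most $s_t$. The coefficients of the coins have Euclidean norm at most $s_t$. Hoeffding's inequality and a union bound over $Y_v$ give an error of at most $s_t(1+Z\sqrt{26\Lambda})$ with the stated probability. ∎

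**Proof of Lemma 8.** Discard the branches with $q_p=0$. Impose property 2 on every $v\in S$ that lies in a remaining branch, and choose $\alpha$ to minimize $\sum_pq_p\lambda_p^2$.

Moving mass $q_p\alpha_{v,p}$ from $p$ to $p'$ changes the objective at rate $2w_v(\lambda_{p'}-\lambda_p)$. So $\alpha_{v,p}>0$ only if $p$ has the smallest load among the branches containing $v$.

For $y>0$, let $A_y$ consist of those $v\in S$ all of whose branches have load at least $y$. This includes the components that lie in no remaining branch. Branches with load at least $y$ receive mass only from $A_y$, so

$$y\,q(A_y)\le\sum_{p:\lambda_p\ge y}q_p\lambda_p\le w(A_y).$$

Combining this with the hypothesis gives $w(A_y)\le\max\{\varepsilon,b\varepsilon^2/y\}$. We also have $w(A_y)\le\varepsilon\sqrt b$.

Take $S'=S\setminus A_{b\varepsilon}$, which gives properties 1 and 2. Removing $A_{b\varepsilon}$ reduces every load of at least $b\varepsilon$ to zero and increases no load. In terms of the original loads, the remaining second moment is at most

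$$\sum_{p:\lambda_p<b\varepsilon}q_p\lambda_p^2\le\int_0^{b\varepsilon}w(A_y)\,dy\le\int_0^{b\varepsilon}\min\Big\{\varepsilon\sqrt b,\frac{b\varepsilon^2}y\Big\}dy=b\varepsilon^2\big(1+\tfrac12\log b\big).\qquad∎$$

We next estimate the default values.

**Lemma 13.** Under (R), at most $T/2$ evaluations fixed in advance give estimates satisfying $|\hat c(p)-f(p,x^0)|\le C\Lambda\Psi(T)$ for all $p$, with probability at least $1-e^{-10\Lambda}$.

**Proof.** In the anchored case take $\hat c=0$. Otherwise write $\Psi=\Psi(T)$ and let $n$ attain it. Since $\Psi<\frac45\min_vB_v$, (2) implies $n(A)\ge|A|^2/(2\Psi^2)$ for every jointly active $A$.

Partition $V$ greedily, each time taking all uncovered components of a branch that has the most. Consider the parts $A_i$ with $2^j\le|A_i|<2^{j+1}$. When the first of them is chosen, every branch has fewer than $2^{j+1}$ uncovered components. Each branch therefore meets fewer than $2^{j+1}$ of these parts, and

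$$\frac{2^j}{2\Psi^2}\sum_i|A_i|\le\sum_in(A_i)\le2^{j+1}T.$$

Summing over at most $2\Lambda$ values of $j$ gives $N\le8\Lambda T\Psi^2\le T/4$.

The rest is the exchange argument of optimal design [15]. Keep a maximal independent set of columns of the branch–component incidence matrix, and call the resulting rows $a_p$. The value $f(p,x^0)$ is linear in $a_p$. Choose $\lfloor T/2\rfloor$ rows, with repetition, having a nonsingular Gram matrix $\Gamma$. Exchange rows until no exchange increases $\det\Gamma$ by a factor exceeding $1+1/T$.

Now append any row $a_p$. The leverages of the enlarged design sum to at most $N$. Deleting a row of leverage $\tau$ multiplies the determinant by $1-\tau$. By the stopping rule, the appended row has leverage $\tau\le2N/T+1/T\le3/4$. Hence

$$a_p^\top\Gamma^{-1}a_p=\frac\tau{1-\tau}\le\frac{12N}T\le96\Lambda\Psi^2.$$

Evaluate the chosen branches at their defaults and use least squares. A Gaussian tail bound finishes the proof. ∎

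**Proof of Theorem 9.** By (3), every output has regret at most $\frac52\sqrt T\Psi(T)$. This settles the case $T<12\Lambda$. It also shows that events of probability $Ce^{-8\Lambda}$ contribute at most $C\Psi(T)$.

For the analysis, clip each estimate from a probe of length $t$ to the interval $G_v\pm C_1\Lambda r_v(t)$. There are at most $NT$ estimates. By Lemma 7, clipping changes none of them, except with probability $e^{-10\Lambda}$. From now on, $U_t(p)$ is computed from the clipped estimates.

Let $m_v(t)$ be the mean of a clipped estimate under the ideal law, and put $m_v(1/2)=0$. These means do not depend on the probed branch.

Fix $p$ and $t$. By (2), each clipped increment $\hat G_{v,i}-\hat G'_{v,i}$ has magnitude at most $3C_1\Lambda r_v(t)$. For $t=1$ this uses $|G_v|\le2B_v$. The same bound holds for $m_v(t)-m_v(t/2)$.

Given $p_i$, the mean of the increment differs from $m_v(t)-m_v(t/2)$ by at most $C\Lambda e^{-11\Lambda}r_v(t)$. We also have $w_t(S_p)\le\varepsilon\sqrt b$. Properties 1 and 2 of Lemma 8 then give

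$$\Big|\mathbb EU_t(p)-\sum_{v\in S_p}\big(m_v(t)-m_v(t/2)\big)\Big|\le C\Lambda\varepsilon .$$

The variable $U_t(p)$ is an average of $b$ independent terms, and term $i$ has magnitude at most $3C_1\Lambda\lambda_{p_i}$. By property 3 and Bernstein's inequality,

$$|U_t(p)-\mathbb EU_t(p)|\le C\Lambda\varepsilon\Big(\sqrt{\Lambda(1+\log b)}+\Lambda\Big)\le C\Lambda^2\varepsilon,$$

except with probability $e^{-11\Lambda}$.

Take a union bound over $p$ and $t$, and sum over the at most $2\Lambda$ levels. The differences telescope to $\sum_{v\in S_p}m_v(T_0)$, which is within $C_1\Lambda\varepsilon$ of $\sum_{v\in S_p}G_v$. Also $\varepsilon\le\sqrt{24\Lambda}\,\Psi(T)$ by (3). Lemma 13 and (4) now give, simultaneously for all $p$,

$$\Big|\hat c(p)+\sum_tU_t(p)-\max_xf(p,x)\Big|\le C\Lambda^{7/2}\Psi(T).$$

Choosing $\hat p$ loses at most twice this amount. By Lemma 7 and (4), the second batch loses at most a further $2C_1\Lambda\varepsilon+\frac54\Psi(T)$. The exceptional events have total probability at most $Ce^{-8\Lambda}$. ∎

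### A.2 The Lower Bound

The nets play no role in this subsection, so we may take $K=1$. Put $D=\lceil6\Lambda\rceil$.

**Lemma 14.** There are $t\in[1,T]$ and disjoint jointly active sets $A_1,\dots,A_m$ such that

$$w_t(A_i)\ge\Psi(T)/2\ \text{ for all }i,\qquad mt\ge\frac T{4\Lambda D},$$

and every branch meets at most $D$ of the sets.

**Proof.** Let $\varepsilon=\Psi(T)/2$. If some jointly active $A$ has $w_T(A)\ge\varepsilon$, take that set alone, with $t=T$.

Otherwise consider the jointly active sets with $w_1(A)\ge\varepsilon$. For each, let $t_A<T$ be the largest power of two with $w_{t_A}(A)\ge\varepsilon$. Every allocation has a set with $w_{n(A)}(A)\ge2\varepsilon$. By (2) this set is among those considered, and it satisfies $n(A)<2t_A$. The minimax theorem therefore gives a random set $A$ with

$$\mathbb E\big[\mathbf 1\{A\cap S_p\ne\varnothing\}/t_A\big]\le2/T\quad\text{for every }p.$$

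Some value $t$ of $t_A$ has probability at least $1/(2\Lambda)$. Conditional on this value, $A$ meets any given branch with probability at most $4\Lambda t/T$.

Draw $\lceil T/(4\Lambda t)\rceil$ independent sets from the conditional law. A given branch meets at most two of them in expectation. It meets $D$ or more with probability at most $(2e/D)^D\le2^{-D}<1/L$. Fix an outcome in which this happens for no branch.

Each drawn set lies in a branch, so it intersects fewer than $D$ drawn sets. Greedy selection retains a disjoint family containing at least a $1/D$ fraction of them. ∎

The next construction is that of C. Ma and Scarlett [4], with a random sign added. We prove the properties that we need.

**Lemma 15.** For every component $v$ and every $u\ge1$, there are a number

$$\Delta\ge\frac{r_v(u)}{2\sqrt{1+\log(1+u)}}$$

and a random function $h$, distributed as $-h$, such that:

1. $\|h\|_{k_v}\le1$, and $\mathbb Eh(x)^2\le1/u$ for all $x$;
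2. $\|h\|_\infty\le\Delta$, and independent copies satisfy $\mathbb E\|h_1+\dots+h_J\|_\infty\le\Delta\sqrt J$;
3. $\mathbb E\max h\ge\kappa\Delta/2$.

**Proof.** Let $\pi$ attain $\gamma_v(u)$. Put $H=I+u\Sigma_\pi$ and $s=\max_x\|\phi_v(x)\|_{H^{-1}}$. First-order optimality gives $s^2=\operatorname{tr}(H^{-1}\Sigma_\pi)$, so $\|\phi_v(z)\|_{H^{-1}}=s$ for $\pi$-almost every $z$.

Each eigenvalue $\lambda$ of $u\Sigma_\pi$ is at most $u$ and satisfies $\log(1+\lambda)\le\frac\lambda{1+\lambda}(1+\log(1+u))$. Summing gives $r_v(u)^2\le s^2(1+\log(1+u))$.

If $us^2\ge4$, take $\Delta=s$ and $h=\pm H^{-1}\phi_v(z)/s$, with $z\sim\pi$. Property 1 follows from $I\preceq H$ and $u\Sigma_\pi\preceq H$. By symmetry, $\mathbb E\max h$ is half the expected oscillation of $h$. Since $|h(z)|=s$, for any fixed $x'$ it is at least $(s-\mathbb E|h(x')|)/2\ge s/4$. This proves property 3.

If $us^2<4$, take $\Delta=s/2\le\min\{B_v,u^{-1/2}\}$. Let $h$ be $\pm\Delta/B_v$ times the unit vector along the difference in (V). Its supremum norm is at most $\Delta$ and its oscillation is at least $\kappa\Delta$. This gives properties 1 and 3.

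In both cases $h(x)=\Delta\langle\omega,\xi(x)\rangle$, where $\xi$ is a deterministic map into the unit ball and $\omega$ is a symmetric random unit vector. In the first case $\xi=H^{-1/2}\phi_v/s$, and in the second $\xi=\phi_v/B_v$. Property 2 follows from $\mathbb E\|\omega_1+\dots+\omega_J\|^2=J$. ∎

Consider a randomized procedure that adaptively queries a function on $\mathcal X_v$ under unit Gaussian noise. Let $P_J$ be the law of its transcript when the function is $\eta(h_1+\dots+h_J)$. Part (a) below adapts the product arguments of [16], [17] to this setting.

**Lemma 16.**

(a) If $u$ is an integer and the procedure makes at most $u$ queries, then for every $\ell\ge1$,

$$\Big\|\sum_{J=0}^\ell(-1)^{\ell-J}\binom\ell JP_J\Big\|_1\le(\eta\sqrt\ell)^\ell .$$

(b) Suppose the procedure makes at most $u$ queries in expectation on the zero function. Let $\hat x$ and $\chi\in\{0,1\}$ be computed from its transcript. When it is run on $\eta h$, we have $\mathbb E[\chi\,\eta h(\hat x)]\le\eta^2\Delta$.

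**Proof.** We start with (b). Compare the joint law of $h$ and the transcript when the queried function is $0$ with their joint law when it is $\eta h$. In the first experiment the queries are independent of $h$. The relative entropy of the first law with respect to the second is therefore at most $\eta^2/2$. By Pinsker's inequality, their $L^1$ distance is at most $\eta$. The quantity $\chi\eta h(\hat x)$ is bounded by $\eta\Delta$ and has mean zero in the first experiment. This proves (b).

For (a), fix the internal randomness and pad to exactly $u$ queries. Generate each observation as the sum of $\ell$ channels with independent $\mathcal N(0,1/\ell)$ noise. Channel $c$ carries $\eta h_c$ when it is on, and zero when it is off. Turning on any $J$ channels produces $P_J$.

For fixed queries $x_{1:u}$, let $\delta(x_{1:u},y_{1:u})$ be the on-density of one channel minus its off-density. The alternating sum over all $2^\ell$ on/off patterns has density

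$$\prod_{c=1}^\ell\delta(x_{1:u},y^c_{1:u}),$$

where each $x_i$ is a function of the outputs before round $i$. The signed measure in (a) is an image of this measure, so its norm is no larger.

Define $F_u=|\delta|$ and, backwards,

$$F_{i-1}(x_{1:i-1},y_{1:i-1})=\max_{x_i}\int F_i(x_{1:i},y_{1:i})\,dy_i .$$

These functions are continuous by dominated convergence, so measurable maximizers exist. Given the earlier outputs, $x_i$ is fixed, and the integral over the outputs of round $i$ factors across channels. Integrating out rounds $u,u-1,\dots,1$ bounds the norm by $F_0^\ell$.

Finally, $F_0$ is the $L^1$ distance between on and off for a single channel that is queried at the successive maximizers. The calculation in (b), with noise variance $1/\ell$, gives $F_0\le\eta\sqrt\ell$. ∎

We now match moments, in the tradition of [18], [19]. Here the matched variable is the number of summands $J$. The use of square nodes follows the dual polynomial for OR in [20].

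**Lemma 17.** Let $R\ge1$ and $Q\ge4$ be integers, and let $M=QR^2$. There are distributions $\mu_0,\mu_1$ on $\{0,\dots,M\}$ with equal first $R$ moments such that $\mu_0(1)=0$, $\mu_1(1)\ge1/2$, and under both,

$$\mathbb E\big[\sqrt J\,\mathbf 1\{J\ne1\}\big]\le2(1+\log R)/\sqrt Q .$$

If $\eta\le1/(2eM)$, then in the setting of Lemma 16(a),

$$\big\|\mathbb E_{\mu_1}P_J-\mathbb E_{\mu_0}P_J\big\|_1\le2^{-R}.$$

**Proof.** Let $L_0,\dots,L_R$ be the Lagrange polynomials for the nodes $Qj^2$, $0\le j\le R$. Then $L_0(1)>0$, and for $j\ge1$,

$$|L_j(1)|\le\frac1{Qj^2}\prod_{\substack{1\le i\le R\\ i\ne j}}\frac{i^2}{|j^2-i^2|}=\frac1{Qj^2}\cdot\frac{2(R!)^2}{(R-j)!\,(R+j)!}\le\frac2{Qj^2}.$$

Consider the signed measure with mass $1$ at the point $1$ and mass $-L_j(1)$ at $Qj^2$. It annihilates all polynomials of degree at most $R$. Its positive and negative parts have equal mass, which lies in $[1,2]$. Normalize these parts to obtain $\mu_1$ and $\mu_0$, respectively. The expectation bound follows by summing $2/(j\sqrt Q)$ over $1\le j\le R$.

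Let $\mathcal D_\ell$ be the signed measure in Lemma 16(a), with $\mathcal D_0=P_0$. Newton's formula gives $P_J=\sum_\ell\binom J\ell\mathcal D_\ell$. The terms with $\ell\le R$ cancel between the two mixtures. The remaining terms have total norm at most

$$\sum_{\ell>R}\binom M\ell(\eta\sqrt\ell)^\ell\le\sum_{\ell>R}(eM\eta)^\ell\le2^{-R}.\qquad∎$$

**Proof of Theorem 10.** *Parameters.* Take $t$ and $A_1,\dots,A_m$ from Lemma 14, and set

$$\theta=\frac\kappa{48},\qquad u=\Big\lceil\frac{DT}{\theta m}\Big\rceil,\qquad R=\Big\lceil\log_2\frac N\theta\Big\rceil,$$

$$Q=\Big\lceil\frac{4D^2(1+\log R)^2}{\theta^4}\Big\rceil,\qquad M=QR^2,\qquad \eta=\frac\theta M .$$

Then $u\le C_\kappa\Lambda^3t$, $\log(1+u)\le C_\kappa\Lambda$ and $M\le C_\kappa\Lambda^5$.

Apply Lemma 15 with this $u$ to every component, obtaining $h_v$ and $\Delta_v$. By (2), each sum $\sum_{v\in A_i}\Delta_v$ is at least $c_\kappa\Lambda^{-2}\Psi(T)$. Scale down $h_v$ and $\Delta_v$ within each set until all these sums equal the smallest one. Properties 1–3 are preserved. Thus

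$$a:=\eta\sum_{v\in A_i}\Delta_v\ge c_\kappa\Lambda^{-7}\Psi(T)$$

does not depend on $i$.

*Priors.* Components outside the sets are zero. Within a set, independently for each $v$, draw a count $J_v$ and let $f_v$ be $\eta$ times a sum of $J_v$ independent copies of $h_v$. Its RKHS norm is at most $\eta M\le1$. The *high prior* draws the counts from $\mu_1$, and the *raw low prior* draws them from $\mu_0$.

Let $W_i=\sum_{v\in A_i}\|f_v\|_\infty$. Under the raw low prior, Lemmas 15 and 17 give $\mathbb EW_i\le\theta^2a/D$. Define the *low prior* by replacing all functions in the set by zero whenever $W_i>\theta a/D$. By Markov's inequality, this replacement has probability at most $\theta$.

Fix an algorithm. Under $\mathbb P_0$, all sets are independently low. Under $\mathbb P_i$, set $i$ is high instead.

*Some set is rarely visited.* Let $T_i$ count the evaluations whose branch meets $A_i$. Since $\sum_iT_i\le DT$, some $i$ has $\mathbb E_0T_i\le\theta u$. Fix this $i$, so that $\mathbb P_0(T_i>u)\le\theta$.

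Stop the algorithm just before its $(u+1)$-st evaluation meeting $A_i$. The stopped transcript determines whether $T_i>u$. Changing set $i$ from low to raw low alters its law by at most $\theta$ in total variation.

Next change the components of $A_i$ from $\mu_0$ to $\mu_1$, one at a time. For each change, the stopped run makes at most $u$ queries to the component concerned. All other components are independent of it and can be treated as internal randomness. By Lemma 17, each change costs at most $2^{-R}\le\theta/N$. Consequently

$$\mathbb P_i(T_i>u)\le3\theta. \tag{5}$$

*The optimum is large.* Work under $\mathbb P_i$, and take a branch containing $A_i$. Every component has a symmetric law, so its expected maximum is nonnegative. For $v\in A_i$, this also holds conditional on $J_v$. Keeping only the contributions with $v\in A_i$ and $J_v=1$ gives

$$\mathbb E_i\max f\ge\sum_{v\in A_i}\frac12\cdot\frac{\eta\kappa\Delta_v}2=\frac{\kappa a}4 .$$

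*The output is poor.* The output branch meets at most $D$ low sets, which together contribute at most $\theta a$. For $v\in A_i$, split the expectation of $\mathbf 1\{v\in S_{\hat p}\}f_v(\hat x_v)$ over three events.

- On $\{J_v\ne1\}$, it is at most $\theta\eta\Delta_v$, by Lemmas 15 and 17.
- On $\{J_v=1,\ T_i>u\}$, it is at most $3\theta\eta\Delta_v$, by (5).
- On $\{J_v=1,\ T_i\le u\}$, it is at most $\eta^2\Delta_v\le\theta\eta\Delta_v$. This is Lemma 16(b), applied to the stopped run conditional on $J_v=1$.

Hence $\mathbb E_if(\hat p,\hat x)\le6\theta a=\kappa a/8$. The average regret under $\mathbb P_i$ is at least $\kappa a/8$, which proves the theorem. ∎

### A.3 One Batch, Trees and the Pair Space

**Proof of Proposition 11.** For the lower bound, we may assume that the algorithm makes exactly $T$ evaluations. Let $n$ be its expected allocation, which does not depend on $f$. Choose $p$ with $\sum_{v\in S_p}r_v(n(\{v\}))\ge\Phi(T)$.

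For $v\in S_p$, independently take $f_v=\eta h_v$, with $\eta=\kappa/4$ and $u=\max\{1,n(\{v\})\}$ in Lemma 15. Set the other components to zero. By Lemmas 15 and 16(b), and by (2), the average regret is at least

$$\sum_{v\in S_p}(\eta\kappa/2-\eta^2)\Delta_v\ge c_\kappa\Lambda^{-1/2}\Phi(T).$$

For the upper bound, (3) lets us assume $T\ge4$. Let $n$ attain $\Phi(T)$. Draw $\lfloor T/4\rfloor$ independent branches from $n/T$ and make one paired evaluation on each. Every component continues along its own test sequence. Let $t_v$ be its number of records.

By a Chernoff bound, except with probability $e^{-10\Lambda}$, every $v$ satisfies $t_v\ge n(\{v\})/16$ or $n(\{v\})\le C\Lambda$. In either case, (2) gives $r_v(t_v)\le C\sqrt\Lambda\,r_v(n(\{v\}))$.

By Lemmas 7 and 13, the estimate $\hat c(p)+\sum_{v\in S_p}\hat g_v(x_v)$ is then within $C\Lambda^{3/2}\Phi(T)$ of $f$ everywhere on the nets. Output its maximizer. The discretization error and the exceptional events are handled as in Theorem 9. ∎

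**Proof of Proposition 6.** Let $n$ attain $\Psi(T)$. Divide a path into at most $2\Lambda$ groups according to whether $n(\{v\})$ lies in $[0,1)$, $[1,2)$, $[2,4)$, and so on. For a group $A$ with highest vertex $v_0$, we have $n(A)=n(\{v_0\})$. By (2),

$$\sum_{v\in A}r_v(n(\{v\}))\le\sqrt2\,w_{n(A)}(A)\le\sqrt2\,\Psi(T).$$

Summing over the groups proves the claim. ∎

**Proof of Proposition 12.** A jointly active set of $j\le m-1$ components meets exactly $j+1$ branches. Under the uniform allocation, its contribution is

$$j\,r\big((j+1)T/m\big)\le j\sqrt{m/(j+1)}\;r(T)\le(m-1)\,r(T).$$

The reverse inequality for $\Psi$ follows from (3). The uniform allocation also gives the upper bound on $\Phi$.

For any allocation, choose $p$ with $n_p\le T/m$. The average of $n_p+n_j$ over $j\ne p$ is at most $3T/m$. At least half the components of $S_p$ therefore have $n(\{v\})\le6T/m$, which gives the lower bound on $\Phi$. ∎

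## Appendix B: Implementation Details

Assume here that the domains are finite. Constant-factor approximations of the component rates and of $\Psi(T_0)$ change only the constants in Theorem 9.

**Component rates.** For integer $t\ge1$, run the greedy construction of Section 4.1 over $\mathcal X_v$, with $\phi_v$ in place of $\psi_v$. As in Lemma 7, $ts_t^2\log2\le\log\det H_t$. For every $\pi$, concavity of $\log\det$ gives

$$\log\det(I+t\Sigma_\pi)\le\log\det(H_t+t\Sigma_\pi)\le\log\det H_t+ts_t^2 .$$

Thus $\log\det H_t\le\gamma_v(t)\le\frac52\log\det H_t$. These inequalities also hold on compact domains, as used in Section 5.

**The allocation.** For a trial value $\varepsilon$, consider the linear constraints

$$w_t(A)\le\varepsilon\big(1+n(A)/t\big)$$

on an allocation of $T_0$, for all jointly active $A$ and all $t=1,2,4,\dots,T_0$. By (2), they are feasible whenever $\varepsilon\ge\Psi(T_0)$.

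Conversely, every feasible allocation satisfies $w_{n(A)}(A)\le3\varepsilon$. To see this, choose $t\le n(A)<2t$, or choose $t=1$ if $n(A)<1$.

A violated constraint can be found by minimizing the submodular function $\varepsilon n(A)/t-w_t(A)$ over $A\subseteq S_p$, for each $p$ and $t$. The ellipsoid method and bisection on $\varepsilon$ therefore find a constant-factor allocation in polynomial time.

**Weights and defaults.** The weights in Lemma 8 solve a convex quadratic program with at most $NL$ variables. In Lemma 13, $\det\Gamma$ lies between $1$ and $(NT)^N$, so the exchange procedure stops after $O(NT\log(NT))$ steps. All remaining operations are kernel ridge regressions and maximizations over a single component.
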